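# When Can a Random Graph Be Enlarged? An $n^{1/4}$ Threshold for Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph generators are often asked for graphs larger than those they were fitted on. We study the simplest version of this task: *given an $n$-vertex graph from an unknown $k$-block stochastic block model, can one append a vertex so that an observer who knows the model cannot tell?* For dense models, with no assumption on block sizes or separation, we locate the threshold up to logarithmic factors. The minimax total variation error tends to $0$ if $k=o(n^{1/4}/\log n)$, and to $1$ if $k=\omega(n^{1/4}\log n)$. In the second regime it stays bounded away from zero even if the new vertex is shuffled among the old ones. With observed labels, or at most graph sizes rather than a prescribed one, about $\sqrt n$ blocks can be handled. The difference comes from a phase transition at which the observer can decode the labels while the graph reveals nothing about the planted structure.

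## 1. Introduction

Autoregressive generators build a graph one vertex at a time (You et al., 2018), and graphon-based augmentation fits a model and samples new graphs from it (Han et al., 2022). Both raise the question of whether a graph of one size determines the distribution of a larger one.

For independent samples this is the *sample amplification* problem of Axelrod et al. (2020), who solved it for discrete and Gaussian location families and asked for tight bounds in other natural classes. We study it for the stochastic block model, with vertices in the role of samples. These samples are dependent, because the edges of a new vertex involve the hidden labels of all the old ones.

Two standard arguments fall short. Optimal estimation of edge probabilities has mean squared error at least of order $(\log k)/n$ per entry, which does not vanish when summed over a new row. Compression arguments show that the next vertex is predictable at *most* sizes if $k^2\log n\ll n$, but the exceptional sizes depend on the unknown model. Neither gives vanishing worst-case error at a prescribed size, even for two blocks.

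**Our contributions.** (i) We show that a vertex can be appended at every prescribed size when $k=o(n^{1/4}/\log n)$, and that polynomially many can be appended when $k\le n^{1/4-\gamma}$. (ii) We show that for $k=\omega(n^{1/4}\log n)$, a single appended vertex is detected with probability tending to one, and with constant probability if its position is hidden. (iii) In the same regime, even a procedure that may rewrite every edge cannot add $\omega(\sqrt n\log^2 n)$ vertices.

## 2. Related Work

**Sample Amplification.** Axelrod et al. (2020) introduced the problem, including the variant in which the output must contain the input. Axelrod et al. (2024) developed general methods based on sufficiency, and on sample splitting followed by shuffling. Both treat independent samples. The graph formulation is ours, and we know of no earlier threshold for it.

**Prediction from Compression.** The chain rule bounds cumulative prediction risk by metric entropy (Yang & Barron, 1999). For Markov and hidden Markov models, stationarity turns this into a bound at a fixed time (Han, Jana & Wu, 2021; Han, Jiang & Wu, 2024). Our lower bound shows that the resulting rule, risk at most about entropy divided by $n$, fails for exchangeable graphs.

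**Graphon Estimation.** Gao et al. (2015) and Klopp et al. (2017) give estimation rates for block models, which vanish whenever $k=o(n)$. McMillan & Smith (2018) obtain lower bounds from random block matrices that remain far apart under relabeling. We use that device too.

**Planted Models.** We use replica symmetry in the sense of the Nishimori identity, and the pinning argument of Montanari (2008). Such arguments usually average over a perturbation of the observation (Barbier & Panchenko, 2022), whereas we need a conclusion for the unperturbed graph. Our lower bound builds on conditional second moments (Banks et al., 2016) and on the all-or-nothing phenomenon (Reeves et al., 2019; Niles-Weed & Zadik, 2020).

## 3. Preliminaries

### 3.1 Notations

**Block models.** Fix $\eta\in(0,1/2)$. The class $\mathcal M_k$ consists of pairs $\theta=(\pi,M)$, where $\pi$ is a probability vector on $[k]$ and $M\in[\eta,1-\eta]^{k\times k}$ is symmetric. Vertices receive independent labels $z_i\sim\pi$. Given the labels, the edges $A_{ij}$ are independent with means $M_{z_iz_j}$. We write $G_n$ for the graph on $[n]$ and $P_\theta^n$ for its law. Labels are not observed.

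**Divergences.** We write $\mathrm{TV}$, $\mathrm{KL}$, $H$ and $I$ for total variation, relative entropy, entropy and mutual information. We set $d_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, which is at most $\mathrm{KL}(p\|q)$. Constants may depend on $\eta$.

### 3.2 Enlargement of a Graph

**Definition 3.1 (Enlargement errors).** For a class of randomized maps $K$ from $n$-vertex graphs to $(n+m)$-vertex graphs, the minimax error is
$$\inf_K\sup_{\theta\in\mathcal M_k}\mathrm{TV}\big(P^n_\theta K,\;P_\theta^{n+m}\big).$$
We consider three classes.

- *Extension*, with error $\varepsilon^{\rm ext}_{n,m}(k)$: keep the input and append $m$ vertices.
- *Shuffled extension*, with error $\varepsilon^{\rm sh}_{n,m}(k)$: extend, then permute all vertices uniformly.
- *Amplification*, with error $\varepsilon^{\rm amp}_{n,m}(k)$: any map.

By exchangeability, $\varepsilon^{\rm amp}\le\varepsilon^{\rm sh}\le\varepsilon^{\rm ext}$.

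## 4. Theoretical Results

**Theorem 4.1 (Enlargement threshold, informal).** *One vertex can be appended with vanishing error, with or without shuffling, exactly when $k$ is below $n^{1/4}$, up to logarithmic factors.*

We first develop the positive result and then construct the obstruction. Proofs are in Appendices B and C.

### 4.1 A New Vertex Carries Little Information

Let $2\le k\le n^{1/4}$. Draw $\theta$ from any prior on a finite set $\mathcal N\subset\mathcal M_k$ with $\log|\mathcal N|\le D:=Ck^2\log n$. Add a vertex $0$, and let $x=(A_{0j})_{j\in[n]}$ be its row.

**Lemma 4.2 (Row information).** *At every graph size $n$,*
$$I(z_0,\dots,z_n;\,x\mid\theta,G_n)\le4\log k .$$

### 4.2 Posteriors Are Stable under Edge Flips

Write $G=G_n$ and fix $1\le l\le L\le n$. Let $Y$ consist of $\theta$ and all edge variables of $G_{n+l}$ that are not in $G$. Let $\mu(\cdot\mid G)$ be the posterior law of $Y$. With $G^e$ denoting $G$ with the pair $e$ flipped, set
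$$J_e=\mathbb E\,\mathrm{KL}\big(\mu(\cdot\mid G)\,\|\,\mu(\cdot\mid G^e)\big).$$

**Lemma 4.3 (Posterior stability).**
$$\sum_eJ_e\le C(D+L\log k)\sqrt n\,\log n .$$

A typical vertex therefore has little influence on the posterior once $D+L\log k\ll\sqrt n/\log n$. This is the source of the condition $k^2\ll\sqrt n$.

### 4.3 Graphs with Few Blocks Can Be Extended

**Theorem 4.4 (Extension below the threshold).** *For $2\le k\le n^{1/4}$ and $m\ge1$,*
$$\varepsilon^{\rm ext}_{n,m}(k)\le Cm\sqrt{\log n}\,\Big(\frac{k^2}{\sqrt n}+\frac{\sqrt k}{n^{1/4}}\Big)^{1/4}.$$
*In particular, $\varepsilon^{\rm ext}_{n,1}(k)\to0$ if $k=o(n^{1/4}/\log n)$. If $k\le n^{1/4-\gamma}$ for a fixed $\gamma>0$, the error also vanishes for $m\le n^{\gamma/5}$.*

The proof compares the prediction made from the true $Y$ with the prediction made from an independent posterior copy. By symmetry, an old row favors neither. By Lemma 4.3, this remains nearly true after the row is resampled. Finally, a resampled row of a random old vertex is distributed almost like a new row.

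**Remark 4.5 (Two easier tasks).** If the labels were revealed, one could use empirical label frequencies and clipped empirical block densities. A label seen $n_a$ times would incur expected relative entropy $O(k/n_a)$, for a total variation error of $O(k/\sqrt n)$. With hidden labels, the bound $\sum_jI(\theta;G_{j+1}\mid G_j)\le D$ gives Bayes error $O(\sqrt{D/n})$ on average over sizes $j\in[n,2n)$. Both tasks thus allow nearly $\sqrt n$ blocks.

### 4.4 Many Blocks Can Hide a Decodable Structure

Fix $g\ge2$ and put $\beta=1/g$. Take an integer $q$ with
$$q=\omega(n^{1/4}\log n),\qquad q\le n^{1/4}\log^2n .$$
Each vertex independently receives a uniform *group* $c_i\in[g]$ and a uniform *hidden label* $z_i=(a_i,s_i)\in[q]\times\{\pm1\}$.

**Null model.** Under $P_0$, the edge probability is $\frac12+(\frac12-\eta)c/g$ within group $c$ and $\frac12$ between groups. Groups can therefore be read from degrees.

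**Planted model.** Given $\ell\in[g]$, $B\in\{\pm1\}^{q\times q}$ and $h>0$, let $R$ be group $\ell$ and $\bar R$ its complement. For $i\in R$ and $j\in\bar R$, change the edge probability to
$$\tfrac12(1+h\sigma_{ij}),\qquad \sigma_{ij}=s_is_jB_{a_ia_j}.$$
This model has $2gq$ blocks.

**Proposition 4.6 (Hidden but decodable).** *There are a set $\mathcal B$ of sign matrices and strengths $h=h_B$ for which the planted models $P_{\ell,B}$ satisfy the following, uniformly in $\ell$ and $B\in\mathcal B$.*

1. *For $B$ uniform on $\mathcal B$, $\mathrm{TV}(\mathbb E_BP_{\ell,B}^{n+1},P_0^{n+1})\to0$.*
2. *Given $\ell$, $B$, $G_n$ and the groups, draw $\hat z$ from the posterior. With probability $1-O(n^{-10})$, it agrees with $z$ at all but $o(n)$ vertices, up to one sign change on $R$ and one on $\bar R$.*
3. *The strengths satisfy $nh_B^2=(2+o(1))\log q/(\beta(1-\beta))$.*

We tune $h$ so that the log-likelihood ratio is a small multiple of $q^2$. This exceeds its fluctuations, which are at most about $\sqrt n$, so an observer who knows $B$ can decode. It is too small to pay for a search over $B$.

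### 4.5 Graphs with Many Blocks Cannot Be Extended

**Theorem 4.7 (Impossibility above the threshold).** *If $k=\omega(n^{1/4}\log n)$, then:*

*(a)* $\varepsilon^{\rm ext}_{n,1}(k)\to1$;

*(b)* $\varepsilon^{\rm sh}_{n,1}(k)\ge\frac1{101}-o(1)$;

*(c)* $\varepsilon^{\rm amp}_{n,m}(k)\ge\frac12-o(1)$ *whenever* $m=\omega(\sqrt n\log^2n)$.

## 5. Conclusion

A dense block model can be estimated consistently with $o(n)$ blocks, but its graph can be extended at a prescribed size only up to about $n^{1/4}$ blocks. The threshold compares the $k^2$ unknown parameters with the $\sqrt n$ fluctuations of the log-likelihood. An accurate graphon estimate therefore does not certify that a generated vertex is realistic.

**Limitations.** The generator and the tests are information-theoretic, with no claim of efficiency. The upper bound needs edge probabilities bounded away from $0$ and $1$. We do not claim that its rate of decay, its dependence on $m$, or the constant $1/101$ is optimal. For amplifiers that rewrite old edges, we do not determine whether one vertex can be added above the threshold.

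## A. Standard Tools

Besides Hoeffding's and Chernoff's bounds, we use the following.

- **Efron–Stein.** If $\xi$ has independent binary coordinates and $\xi'$ resamples those in $S$, then $\mathbb E(f(\xi)-f(\xi'))^2\le\sum_{e\in S}\mathbb E(f(\xi)-f(\xi^e))^2$, where $\xi^e$ flips coordinate $e$.
- **Burkholder.** Martingale differences satisfy $\|\sum d_i\|_r\le r(\sum\|d_i\|_r^2)^{1/2}$ for $r\ge2$.
- **Hanson–Wright** (Vershynin, 2018, Theorem 6.2.1). For a vector $t$ of independent uniform signs, $\Pr(t^\top\Gamma t>\operatorname{tr}\Gamma+u)\le2\exp(-c\min\{u^2/\|\Gamma\|_F^2,\,u/\|\Gamma\|_{\rm op}\})$.
- **Random sign matrices** (ibid., Theorem 4.4.5). A uniform $q\times q$ sign matrix has operator norm at most $C_0\sqrt q$ with probability $1-o(1)$.
- **Substochastic decomposition.** A matrix whose absolute row and column sums are at most $1$ is a convex combination of signed partial permutation matrices supported within its support.

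## B. Proofs of the Upper Bound

Write $\omega=(\theta,z_1,\dots,z_{n+L})$. Given $\omega$, the edges of $G$ are independent of each other and of $Y$. We denote their means by $\Theta_e$.

### B.1 Proof of Lemma 4.2

Split $[n]$ into $U$ and $U'$, with sizes differing by at most one. Since $x_U$ and $x_{U'}$ are independent given $\theta$ and all labels, it suffices to bound the information in each by $2\log k$. The information in $x_U$ is
$$H(x_U\mid\theta,G)-H(x_U\mid\theta,z_0,z_U)\le\big[H(x_U\mid\theta,A_{U'\times U})-H(x_U\mid\theta,z_U)\big]+\log k .$$
Given $(\theta,z_U)$, the rows of $A_{U'\times U}$ and the row $x_U$ are i.i.d. The bracket is therefore the last, and smallest, of $|U'|+1$ successive increments of information about $z_U$. Their sum is at most $|U|\log k$, so the bracket is at most $\log k$. ∎

### B.2 Proof of Lemma 4.3

**Step 1: estimate from half of the pairs.** Let $T$ contain each pair independently with probability $1/2$. Let $\hat\Theta$ maximize the likelihood of $(T,A_T)$ over the at most $e^Dk^n$ possible mean arrays.

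For two arrays $\Theta,\Theta'$, the Hellinger affinity of the observation at $e$ is at most $1-(\Theta_e-\Theta'_e)^2/8$. By Markov's inequality, $\Theta'$ is at least as likely as the truth with probability at most $\exp(-\|\Theta-\Theta'\|_2^2/8)$. A union bound gives
$$\Pr\big(\|\hat\Theta-\Theta\|_2^2>Cn\log n\big)\le e^{-n}.\tag{1}$$

**Step 2: integrate by parts.** Let $\Lambda=\log\mu(Y\mid G)$, and let $\nabla_e\Lambda$ be its value at $A_e=1$ minus its value at $A_e=0$. Given $(G,T)$, the law of $Y$ is $\mu(\cdot\mid G)$. Hence
$$\mathbb E\big[(\hat\Theta_e-A_e)\nabla_e\Lambda\mid G,T\big]=-|\hat\Theta_e-A_e|\;\mathrm{KL}\big(\mu(\cdot\mid G)\|\mu(\cdot\mid G^e)\big).$$
Here $|\hat\Theta_e-A_e|\ge\eta$. Also $\mathbb E[(\Theta_e-A_e)\nabla_e\Lambda\mid T]=0$. Subtracting and summing over $e\notin T$ gives
$$\frac\eta2\sum_eJ_e\le\mathbb E\sum_{e\notin T}(\Theta_e-\hat\Theta_e)\nabla_e\Lambda=\mathbb E[\Lambda\,\Xi],\qquad 
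\Xi=\sum_{e\notin T}\frac{(\Theta_e-\hat\Theta_e)(A_e-\Theta_e)}{\Theta_e(1-\Theta_e)}.$$
The equality holds conditionally on $\mathcal F=(\omega,Y,T,A_T)$, which determines $\hat\Theta$ and leaves the other edges independent.

**Step 3: center the logarithm.** Put $\iota=\log\Pr(Y\mid\omega)-\Lambda$. Since $\mathbb E[\Xi\mid\mathcal F]=0$, we have $\mathbb E[\Lambda\Xi]=-\mathbb E[\iota\Xi]$.

The chain rule and Lemma 4.2, applied to each extra vertex, give
$$\mathbb E\iota=I(Y;\omega\mid G)\le D+4L\log k.$$
Moreover $\mathbb Ee^{-\iota}\le1$, so $\mathbb E|\iota|\le\mathbb E\iota+2$.

By (1) and Hoeffding's inequality, $|\Xi|\le C\sqrt n\log n$ outside an event of probability $O(n^{-10})$. We always have $|\Xi|\le Cn^2$. We also have $\|\iota\|_2\le Cn^2$, because $Y$ takes at most $e^{Cn^2}$ values and $\Pr(Y\mid\omega)\ge e^{-Cn^2}$. By Cauchy–Schwarz, the exceptional event contributes $O(1/n)$. The lemma follows. ∎

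### B.3 Proof of Theorem 4.4

**Step 0: reduce to a prior.** It suffices to treat $m=1$, since errors add when vertices are appended successively and the bound is nonincreasing in $n$ up to a constant.

Round the entries of $M$ to accuracy $n^{-3}$, and $\pi$ to accuracy $n^{-2}$ in $\ell_1$. This gives a set $\mathcal N$ as in §4.1, and changes $P_\theta^n$ and $P_\theta^{n+1}$ by $O(1/n)$ in total variation. The error is convex and continuous in $K$, which ranges over a compact convex set. By the minimax theorem, it suffices to bound the average error for every prior on $\mathcal N$. Given a prior, we append a row drawn from $\Pr(x\mid G)$.

**Step 1: choose the side information.** By the chain rule and Lemma 4.2,
$$\sum_{l=1}^LI(x_{[n-1]};G_{n+l}\mid\theta,G_{n+l-1})\le4\log k .$$
Choose $l$ whose term is at most $4\log k/L$, and define $Y$ with this $l$. Let $Y_i$ be $Y$ without the edge variables at vertex $i$. Define:

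- $p$, the law of $x$ given $(G,Y)$;
- $p_i^-$, the law of $x_{-i}$ given $(G-i,Y_i)$;
- $p_i(x)=p_i^-(x_{-i})\Pr(x_i\mid x_{-i},G)$.

The pair $(G-i,Y_i)$ is the same data as $(\theta,G_{n+l}-i)$. Exchangeability and the choice of $l$ give
$$\mathbb E\,\mathrm{KL}(p\|p_i)\le\frac{4\log k}L+I(x_i;Y\mid x_{-i},G).$$
The last term is at most $H(x_i\mid x_{<i},G)-H(x_i\mid\theta,z_0,z_i)$. These differences sum to $I(\theta,z_0,\dots,z_n;x\mid G)\le D+4\log k$. From now on $i$ is uniform on $[n]$, so
$$\mathbb E\,\mathrm{KL}(p\|p_i)\le\frac{4\log k}L+\frac{D+4\log k}n=:\zeta.\tag{2}$$

**Step 2: introduce a replica.** Draw $\tilde Y\sim\mu(\cdot\mid G)$, independently of everything else given $G$. Define $\tilde p,\tilde p_i^-,\tilde p_i$ from $(G,\tilde Y)$. Put $\phi(u,v)=(u-v)/(u+v)$ and
$$\Delta=\mathbb E\,\phi(p(x),\tilde p(x))=\frac12\,\mathbb E\sum_y\frac{(p(y)-\tilde p(y))^2}{p(y)+\tilde p(y)} .$$
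Given $(G,\theta)$, the means of $p$ and $\tilde p$ are $\Pr(x\mid G,\theta)$ and $\Pr(x\mid G)$. By convexity and Cauchy–Schwarz, the average error is at most $\mathbb E\,\mathrm{TV}(p,\tilde p)\le\sqrt\Delta$.

**Step 3: replace the new row by a resampled row.** Let $x'$ have fresh independent coordinates $x'_j\sim\mathrm{Bernoulli}(M_{z_iz_j})$, $j\in[n]$. Given $(\omega,G,Y,\tilde Y)$, the rows $x$ and $x'$ are mixtures of the same $k$ product laws. Their weights are $\pi$ and the empirical label frequencies $\hat\pi$, respectively. Thus
$$\big|\Delta-\mathbb E\phi(p(x'),\tilde p(x'))\big|\le\mathbb E\|\pi-\hat\pi\|_1\le\sqrt{k/n}.\tag{3}$$

**Step 4: delete vertex $i$ from the predictors.** Let $f_i=\phi(p,\tilde p)-\phi(p_i,\tilde p_i)$.

If $(\sqrt u,\sqrt v)$ has polar angle $\alpha$, then $\phi(u,v)=\cos2\alpha$. Also $|\cos2\alpha-\cos2\alpha'|\le2|\sin(\alpha-\alpha')|$. The quantity $\sqrt{u+v}\,|\sin(\alpha-\alpha')|$ is at most the distance from $(\sqrt u,\sqrt v)$ to any point of angle $\alpha'$. Hence, pointwise,
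$$pf_i^2\le4\big[(\sqrt p-\sqrt{p_i})^2+(\sqrt{\tilde p}-\sqrt{\tilde p_i})^2\big].$$
By (2), $\mathbb Ef_i(x)^2\le8\zeta$.

Given $(\omega,G,Y,\tilde Y,i)$, the law of $x$ dominates $\pi_{z_i}$ times the law of $x'$. Since $\mathbb E\,\pi_{z_i}^{-1}\le k$,
$$\mathbb E|f_i(x')|\le\sqrt k\,\big(\mathbb E\,\pi_{z_i}f_i(x')^2\big)^{1/2}\le\sqrt{8k\zeta}.\tag{4}$$

**Step 5: return to the observed row.** Let $a$ be row $i$ of $G$, and let $G'$ be $G$ with this row replaced by $x'_{-i}$. Let $\mu_i(\cdot\mid G)$ be the posterior of $Y_i$. By exchangeability, $a$ has law $p_i^-$ given $(G-i,Y_i)$. Bayes' rule gives
$$\log\frac{p_i(x')}{\tilde p_i(x')}=\log\frac{p_i^-(a)}{\tilde p_i^-(a)}+V-\tilde V,$$
where
$$V=\log\frac{\mu_i(Y_i\mid G')}{\mu_i(Y_i\mid G)},\qquad\tilde V=\log\frac{\mu_i(\tilde Y_i\mid G')}{\mu_i(\tilde Y_i\mid G)}.$$
Exchanging $Y$ and $\tilde Y$ shows that $\mathbb E\phi(p_i^-(a),\tilde p_i^-(a))=0$. As $\phi(u,v)=\tanh(\frac12\log\frac uv)$,
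$$\big|\mathbb E\phi(p_i(x'),\tilde p_i(x'))\big|\le\mathbb E|V|+\mathbb E\min(2,|\tilde V|).\tag{5}$$

Fix $i$. All conditional edge probabilities lie in $[\eta,1-\eta]$, so the ratio $\rho_e=\mu_i(Y_i\mid G^e)/\mu_i(Y_i\mid G)$ lies in $[\eta^2,\eta^{-2}]$. Data processing gives
$$\mathbb E\log^2\rho_e\le C\,\mathbb E(1-\sqrt{\rho_e})^2=C\,\mathbb E\,d_H^2\big(\mu_i(\cdot\mid G),\mu_i(\cdot\mid G^e)\big)\le CJ_e.$$
Efron–Stein, conditionally on $(\omega,Y)$, now yields $\mathbb EV^2\le C\sum_{e\ni i}J_e$.

For $\tilde V$, use $\min(2,|t|)^2\le C(1-e^{t/2})^2$, and apply Efron–Stein to each $\sqrt{\mu_i(y\mid G)}$ conditionally on $\omega$:
$$\mathbb E\min(2,|\tilde V|)^2\le C\,\mathbb E\,d_H^2\big(\mu_i(\cdot\mid G),\mu_i(\cdot\mid G')\big)\le C\sum_{e\ni i}J_e .$$
After averaging over $i$, the right side of (5) is at most $C(n^{-1}\sum_eJ_e)^{1/2}$.

**Step 6: conclude.** Combining (3)–(5) with Lemma 4.3,
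$$\Delta\le\sqrt{k/n}+\sqrt{8k\zeta}+C\Big(\frac{(D+L\log k)\log n}{\sqrt n}\Big)^{1/2}.$$
With $L=\lceil\sqrt k\,n^{1/4}\rceil$, this is at most $C\log n\,(k^2/\sqrt n+\sqrt k/n^{1/4})^{1/2}$. Step 2 completes the proof. ∎

## C. Proofs of the Lower Bound

Throughout, $q=n^{1/4+o(1)}$. In §§C.1–C.2 the graph has $N\in\{n,n+1\}$ vertices.

Call the groups *regular* if each has size $\beta n\pm n^{2/3}$. Call $z$ *balanced* if each value of $a_i$ occurs at most $2n/q$ times. Each property fails with probability $e^{-n^{\Omega(1)}}$.

Let $\mathcal B$ consist of the sign matrices with $\|B\|_{\rm op}\le C_0\sqrt q$ and
$$|\langle B,\Pi B\Pi'^\top\rangle|\le q^{7/4}\tag{6}$$
for all signed partial permutation matrices $\Pi,\Pi'$ of which at least one has zero diagonal.

A uniform sign matrix lies in $\mathcal B$ with probability $1-o(1)$. Indeed, the products in (6) pair up entries of $B$ along a loopless multigraph of maximum degree two. It splits into three matchings, each of which gives a sum of independent signs. So (6) fails with probability at most $6e^{-q^{3/2}/18}$ for each of at most $(2q+1)^{2q}$ pairs.

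For two labelings $z,z'$ and a side $U\in\{R,\bar R\}$, define
$$S^U_{ab}=\sum_{i\in U:\;a_i=a,\;a_i'=b}s_is_i'.$$
If $\sigma$ and $\sigma'$ come from $(B,z)$ and $(B',z')$, their overlap is
$$\mathcal O=\sum_{R\times\bar R}\sigma_{ij}\sigma'_{ij}=\big\langle B,\,S^RB'(S^{\bar R})^\top\big\rangle .\tag{7}$$
For balanced labelings, the substochastic decomposition applies to $\frac q{2n}S^U$.

### C.1 A Restricted Second Moment

**Lemma C.1.** *There is $\delta=\delta(g)\in(0,1)$ such that, uniformly over regular groups, $B,B'\in\mathcal B$ and $0\le\lambda\le2g(\log n)/n$,*
$$\mathbb E_{z,z'}\Big[\mathbf 1\{z,z'\text{ balanced},\ |\mathcal O|\le\delta n^2\}\prod_{R\times\bar R}(1+\lambda\sigma_{ij}\sigma'_{ij})\Big]\le1+o(1),$$
*where $z,z'$ are independent and uniform.*

*Proof.* On side $U$, count the vertices in each of the $2q^2$ cells $(a_i,a_i',s_is_i')$. For a count $\nu$ with mean $\bar\nu=|U|/(2q^2)$, put
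$$\psi(\nu)=\nu\log(\nu/\bar\nu)-\nu+\bar\nu\ \ge\ \frac{(\nu-\bar\nu)^2}{2\max(\nu,\bar\nu)}.\tag{8}$$
Let $\Psi_U$ be the sum of $\psi$ over the cells, and let $\Psi=\Psi_R+\Psi_{\bar R}$. By the multinomial formula, each pair of count tables has probability at most $e^{-\Psi}$. There are at most $(n+2)^{4q^2}$ pairs. Set $\Psi_0=10q^2\log n$.

**Step 1: the case $\Psi\ge\Psi_0$.** Call $(a,b)$ heavy on side $U$ if its two counts sum to more than $nq^{-3/2}$. Split $S^U=S^U_{\rm h}+S^U_{\rm l}$ into heavy and light entries. For large $n$, the larger count of a heavy pair has $\psi(\nu)\ge\frac14\nu\log q$. Together with (8) and balance, this gives
$$\|S^U_{\rm h}\|_1\le\frac{8\Psi}{\log q},\qquad\|S^U_{\rm l}\|_F^2\le4nq^{-3/2}\Psi,\qquad\|S^U\|_F^2\le\frac{8n\Psi}q,$$
where $\|\cdot\|_1$ is entrywise.

The bilinear form (7) is bounded by the product of the $\ell_1$ norms of its arguments. It is also bounded by $C_0^2q$ times the product of their Frobenius norms. Using the first bound for the heavy–heavy term and the second for the rest,
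$$|\mathcal O|\le(8\Psi/\log q)^2+Cnq^{-1/4}\Psi .$$
If also $|\mathcal O|\le\delta n^2$, then
$$|\mathcal O|\le n\Psi\big(8\sqrt\delta/\log q+Cq^{-1/4}\big).$$
With $\sqrt\delta=1/(200g)$, we get $\lambda\mathcal O\le\Psi/2$ for large $n$. The product in the lemma is at most $e^{\lambda\mathcal O}$. So this case contributes at most $(n+2)^{4q^2}e^{-\Psi_0/2}=o(1)$.

**Step 2: the case $\Psi<\Psi_0$.** Keep only the restriction $\Psi_R<\Psi_0$. By (8), every count on $R$ is then at most $n_1:=2\bar\nu+8\Psi_0=n^{1/2+o(1)}$, and $\|S^R\|_F^2\le4n_1\Psi_0=n^{1+o(1)}$. Put $F=B^\top S^RB'$ and $v=q^{-2}\|F\|_F^2$. Then
$$\max_{a,b}|F_{ab}|\le q\|S^R\|_F\le n^{3/4+o(1)},\qquad v\le C_0^4\|S^R\|_F^2\le n^{1+o(1)}.$$
Let $\vartheta=\operatorname{artanh}\lambda$. Averaging the product over the independent labels on $\bar R$ gives
$$\Big[(1-\lambda^2)^{|R|/2}\,q^{-2}\sum_{a,b}\cosh(\vartheta F_{ab})\Big]^{|\bar R|}\le\exp\Big(\tfrac12|\bar R|\lambda^2(v-|R|)+o(1)\Big).$$
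The inequality uses $\cosh w\le1+\frac12w^2(1+w^2)$ with $|w|\le n^{-1/4+o(1)}$. The right side is at most $1+o(1)$ if $v\le|R|+n^{0.9}$, and at most $\exp(n^{o(1)})$ throughout this case.

Now condition on the pairs $(a_i,a'_i)$, $i\in R$, and suppose each occurs at most $2n_1$ times, as the restriction implies. Then $v=t^\top\Gamma t$ in the independent signs $t_i=s_is_i'$. The matrix $\Gamma$ is positive semidefinite with unit diagonal, and $\|\Gamma\|_{\rm op}\le2C_0^4n_1$. Hence $\|\Gamma\|_F^2\le n^{3/2+o(1)}$. Hanson–Wright gives
$$\Pr(v>|R|+n^{0.9})\le\exp(-n^{0.3-o(1)}),$$
so this event contributes $o(1)$. ∎

### C.2 Proof of Proposition 4.6

Treat the groups as observed, and write $\mathbb E_0$ for expectation under the null. With $X_{ij}=2A_{ij}-1$, the likelihood ratio of the planted model is
$$Z_B=\mathbb E_z\mathcal L_z,\qquad\mathcal L_z=\prod_{R\times\bar R}(1+hX_{ij}\sigma_{ij}).$$
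Let $\mathrm{kl}(h)$ be the relative entropy of $\mathrm{Bernoulli}(\frac{1+h}2)$ from $\mathrm{Bernoulli}(\frac12)$. It is at least $h^2/2$ and equals $h^2/2+O(h^4)$. Set $\tau=\delta^2/100$.

**Step 1: choose the strength.** At size $n$, the planted expectation of $\log Z_B$ is continuous in $h$ and vanishes at $0$. Keeping only the true labeling in $Z_B$ shows that it is at least
$$n(n-1)\beta(1-\beta)\,\mathrm{kl}(h)-n\log(2q).$$
We can therefore choose $h_B$ so that this expectation is $\tau q^2$, and
$$\kappa:=\frac{\beta(1-\beta)nh_B^2}{2\log q}\le1+o(1).\tag{9}$$
For large $n$, this gives $h_B^2\le2g(\log n)/n$, and the model lies in $\mathcal M_{2gq}$.

**Step 2: concentration.** Let $Z_B^{-i}$ be the likelihood ratio with vertex $i$ deleted. The ratio $Z_B/Z_B^{-i}$ is an average of products $\prod_j(1+hX_{ij}\sigma'_{ij})$, with weights that do not involve the edges at $i$. Given the true labels and the other edges, each such product and its reciprocal have expectation at most $e^{3h^2N}$. Jensen's inequality gives $\mathbb E(Z_B/Z_B^{-i})^{\pm1}\le n^{O(1)}$, and hence
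$$\|\log(Z_B/Z_B^{-i})\|_r\le C(r+\log n).$$

Generate the graph from independent blocks. Block $i$ holds $c_i$, $z_i$ and uniform variables deciding the edges to earlier vertices. As $Z_B^{-i}$ does not depend on block $i$, the $i$th Doob martingale difference of $\log Z_B$ has $L^r$ norm at most $2C(r+\log n)$.

Take $r=\lceil10\log n\rceil$. By Burkholder's and Markov's inequalities, $\log Z_B$ is within $C\sqrt n\log^2n=o(q^2)$ of its mean with probability at least $1-n^{-10}$. The means at sizes $n$ and $n+1$ differ by $O(\log n)$. So at both sizes
$$P_{\ell,B}\big(\tfrac12\tau q^2\le\log Z_B\le2\tau q^2\big)\ge1-n^{-10}.\tag{10}$$

**Step 3: the structure is hidden.** Call $B,B'$ *correlated* if $|\langle B,\Pi B'\Pi'^\top\rangle|>\delta q^2/4$ for some signed partial permutation matrices. For independent uniform elements of $\mathcal B$, Hoeffding's inequality and a union bound show that this has probability at most $\exp(-\delta^2q^2/32+o(q^2))$. For uncorrelated matrices, (7) gives $|\mathcal O|\le\delta n^2$ for all balanced labelings.

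At size $n+1$, define
$$\tilde Z=\mathbf 1\{\text{regular}\}\;\mathbb E_B\Big[\mathbf 1\{Z_B\le e^{2\tau q^2}\}\;\mathbb E_z\big(\mathcal L_z\mathbf 1\{z\text{ balanced}\}\big)\Big].$$
Then $\tilde Z\le\mathbb E_BZ_B$, and $\mathbb E_0\tilde Z\to1$ by (10).

In $\mathbb E_0\tilde Z^2$, the correlated pairs contribute at most $\exp(2\tau q^2-\delta^2q^2/32+o(q^2))=o(1)$. For the other pairs, given the groups,
$$\mathbb E_0\,\mathcal L_z\mathcal L'_{z'}=\prod_{R\times\bar R}(1+h_Bh_{B'}\sigma_{ij}\sigma'_{ij}),$$
so Lemma C.1 bounds their contribution by $1+o(1)$. Thus $\tilde Z\to1$ in $L^2(P_0)$, and $\mathbb E_BZ_B\to1$ in $L^1(P_0)$. This proves part 1.

**Step 4: a posterior sample has positive overlap.** Work at size $n$ with $B'=B$ and $z'=\hat z$. Given the groups, the density of $(z,z',G)$ is
$$\mathcal L_z\mathcal L_{z'}/Z_B\tag{11}$$
relative to independent uniform labelings and a null graph. By (10) and Lemma C.1, we have $|\mathcal O|>\delta n^2$ with probability $1-O(n^{-10})$.

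Let $I\subseteq R$ and $J\subseteq\bar R$ be the sets of vertices with $a_i=a_i'$. The contribution of $I\times J$ to (7) is that of the two diagonals. By (6), all remaining pairs together contribute at most $8n^2q^{-1/4}$ in absolute value. Hence
$$|I||J|\ge\delta n^2/2.\tag{12}$$

**Step 5: positive overlap forces almost full overlap.** Split $I$ and $J$ into $I_\pm$ and $J_\pm$ according to $s_is_i'$. Put $\mathcal A=(I_+\times J_+)\cup(I_-\times J_-)$.

The pair $(z',G)$ has the planted law. By Hoeffding's inequality and a union bound over $2^n$ rectangles, with probability $1-e^{-n}$ every rectangle $Q\subseteq R\times\bar R$ satisfies
$$\sum_Q\log(1+hX_{ij}\sigma'_{ij})\le|Q|\,\mathrm{kl}(h)+n\log^{3/4}n .$$
In (11), use this to bound the factors of $\mathcal L_{z'}$ on $\mathcal A$, and use $Z_B\ge1$. The null expectation of the remaining factors is at most $\exp(8h^2n^2q^{-1/4})$, because $\sigma_{ij}\sigma'_{ij}=-1$ on $(I\times J)\setminus\mathcal A$.

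Under the prior, $a_i=a_i'$ on a given set $I\cup J$ with probability $q^{-|I|-|J|}$. So any given sets $I_\pm,J_\pm$ occur, together with the events above, with probability at most
$$\exp\big(\tfrac12h^2|\mathcal A|-(|I|+|J|)\log q+3n\log^{3/4}n\big).$$
There are $3^n$ choices. With probability $1-O(n^{-10})$, therefore,
$$\tfrac12h^2|\mathcal A|\ge(|I|+|J|)\log q-4n\log^{3/4}n.\tag{13}$$

Set $\alpha=|I|/|R|$ and $\alpha^*=\max_\pm|I_\pm|/|R|$. Define $\gamma,\gamma^*$ likewise from $J$ and $\bar R$, and put $w=|\mathcal A|/(|R||\bar R|)$. Then (13) reads
$$\kappa w\ge\beta\alpha+(1-\beta)\gamma-o(1).$$
Since $w\le\alpha\gamma^*$ and $w\le\gamma\alpha^*$, (9) gives
$$\beta\alpha(1-\gamma^*)+(1-\beta)\gamma(1-\alpha^*)\le o(1).$$
By (12), $\alpha,\gamma\ge\delta/2$. So $\alpha^*,\gamma^*\to1$, which is part 2. Substituting back gives $\kappa\ge1-o(1)$. As $\kappa$ is deterministic, this and (9) prove part 3. ∎

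### C.3 Proof of Theorem 4.7

Choose $q$ as in §4.4 with $2gq\le k$. For (c), also take $q^2\le m$.

**A score for one row.** Assign to a row $x$ the group $\hat c(x)$ for which $\frac12+(\frac12-\eta)c/g^2$ is closest to its density. Under the null and planted models, this is correct for all vertices with probability $1-e^{-n^{\Omega(1)}}$.

Given $(\ell,B)$ and an $n$-vertex graph $G$, estimate the groups in this way, use them to define $R$, and draw $\hat z$ as in Proposition 4.6. If $\hat c(x)=\ell$, set
$$\mathrm{sc}(x)=|\bar R|^{-1/2}\max_a\Big|\sum_{j\in\bar R}(2x_j-1)\,\hat s_jB_{a\hat a_j}\Big| .$$
Otherwise use $R$ and $B^\top$ in place of $\bar R$ and $B$. An empty side gives score $0$.

Consider a genuine new vertex and evaluate the sum at its true label. On the decoding event, parts 2 and 3 of the proposition show that the normalized sum has mean of absolute value
$$(1+o(1))\sqrt{2\log q/\beta}\ \text{ in group }\ell,\qquad(1+o(1))\sqrt{2\log q/(1-\beta)}\ \text{ otherwise}.\tag{14}$$
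The score falls short of this by $u$ with probability at most $e^{-u^2/2}$.

Let $K_0(x\mid G)$ choose a uniform group and draw $x$ with the null probabilities, using the estimated groups of $G$. Then $\mathrm{TV}(P_0^nK_0,P_0^{n+1})\le e^{-n^{\Omega(1)}}$. If the estimated groups are regular, Hoeffding's inequality gives, for every $\hat z$,
$$K_0(\mathrm{sc}\ge t\mid G)\le2qe^{-t^2/2}+e^{-\Omega(n)}.\tag{15}$$

**Proof of (a).** Take $g=2$ and $\ell=1$. Let $K(x\mid G)$ be any extension, and put
$$E=\{(G,x):K(x\mid G)>q^{1/4}K_0(x\mid G)\}.$$
Accept if $(G,x)\notin E$ and $\mathrm{sc}(x)\ge\sqrt{3\log q}$.

By (15), the generated graph is accepted with probability at most $2q^{-1/4}+o(1)$. For every $G$, the $K_0$-probability of $E$ is at most $q^{-1/4}$. By part 1 of the proposition, a genuine graph therefore lies in $E$ with probability $o(1)$, on average over $B$. Both means in (14) are $(2+o(1))\sqrt{\log q}$, so a genuine graph is accepted with average probability $1-o(1)$. The error is thus $1-o(1)$ for some $B$.

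**Proof of (b).** Take $g=100$. Let $K$ have worst-case error $\varepsilon$ after shuffling.Averaging over input permutations does not change the shuffled output law, so we may assume that $K$ is equivariant. Then $E=\{K>n^2K_0\}$ is invariant under relabeling the old vertices. In a genuine null graph, the probability that some vertex, regarded as the new one, gives a pair in $E$ is $O(1/n)$. The null model belongs to $\mathcal M_k$, so
$$(P_0^nK)(E)\le\varepsilon+o(1).$$
Hence, for some $\ell$, the event $E^c\cap\{\hat c(x)=\ell\}$ has probability at least $(1-\varepsilon)/100-o(1)$ under $P_0^nK$. By part 1, the same holds with input law $\mathbb E_BP^n_{\ell,B}$.

The observer now regards each vertex in turn as the new one. It flags the vertex if $\hat c(x)=\ell$ and $\mathrm{sc}(x)<3\sqrt{\log n}$.

By (15), the generated row lies outside $E$ and reaches this score with probability at most $2qn^{2-9/2}+o(1)=o(1)$. It is therefore flagged with average probability at least $(1-\varepsilon)/100-o(1)$.

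For a genuine vertex of group $\ell$, the mean in (14) is $(\sqrt{50}+o(1))\sqrt{\log n}$. Each genuine vertex is thus flagged with probability $O(n^{-8})$, and a genuine graph contains a flag with probability $o(1)$. It follows that $\varepsilon\ge(1-\varepsilon)/100-o(1)$.

**Proof of (c).** Take $g=2$ and $\ell=1$. For every $B\in\mathcal B$, decode the first $n$ vertices, and score the next $q^2$ vertices by their edges to the first $n$. Declare the graph planted if, for some $B$, at least half of these scores reach $\sqrt{3\log q}$.

Under any $P_{1,B}$, this happens with probability $1-o(1)$, by (14) and Markov's inequality.

Under the null, replace the estimated groups by the true ones, at a cost of $o(1)$ in probability. Given the groups, the graph on the first $n$ vertices and the decoded labelings, the $q^2$ scores for each $B$ are independent. The probability of declaring the graph planted is therefore at most
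$$2^{q^2}\cdot2^{q^2}\,(2q^{-1/2})^{q^2/2}+o(1)=o(1).$$

Thus $\mathbb E_BP_{1,B}$ and $P_0$ are at total variation distance $1-o(1)$ at size $n+m$, and at distance $o(1)$ at size $n$. For any amplifier with error $\varepsilon$, data processing and the triangle inequality give $1-o(1)\le2\varepsilon+o(1)$. ∎
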